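# The number of scenarios needed for multistage stochastic programming with endogenous observation of uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** Under endogenous observation of uncertainty, decisions determine which random parameters are revealed, and when. Standard models start from a finite scenario set, but independent samples and conditionally sampled trees can both give the wrong value at every sample size. We ask how many scenarios an accurate model needs. We consider programs with costs in $[0,1]$, at most $B$ feasible decision sequences, and $\mu$ sources of uncertainty, of which at most $k$ are observed. Suppose that each source, given all the others, has density at most $\Lambda$ with respect to a fixed probability measure. We give a sampling method that does not use the costs and attains expected error $\varepsilon$ with $\Lambda^k\varepsilon^{-2k-2}(k\ln(8\mu B\Lambda))^{O(k)}$ scenarios. For fixed $k$, $\mu\ge 2k$ and $B\ge 4k$, and small $\varepsilon$, we prove that the best cost-independent method needs $\Theta(\Lambda^k\varepsilon^{-2k-2})$ scenarios in the worst case, even with arbitrary differentiator sets. The factor $\Lambda^k$ has no counterpart under exogenous uncertainty. Without a bound on dependence, there is a distribution with two sources for which no cost-independent method reaches a certain fixed accuracy with finitely many scenarios.

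**Keywords** Stochastic programming · Endogenous uncertainty · Scenario generation · Sample average approximation

## 1 Introduction

A multistage stochastic program is usually solved after its distribution has been replaced by finitely many scenarios. When information arrives in a fixed order, this step is well understood. One samples the first parameter, then the second conditionally on each sampled value, and so on. About $\varepsilon^{-2}$ branches per node, up to logarithmic factors, give accuracy $\varepsilon$ [24], and dependence between the parameters does not increase this number [14].

In many applications the order is itself a decision. A mine reveals the grades where it is dug [1], and a research portfolio reveals the returns of the projects that are funded [25]. Such programs, which go back to Jonsbråten et al. [13], are said to have *endogenous observation of uncertainty*. They are modeled by taking one scenario set and linking pairs of scenarios by conditional non-anticipativity constraints (NACs).

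Much work has gone into making these models small. Goel and Grossmann [7] and Gupta and Grossmann [8] remove redundant NACs for cross product scenario sets. Boland et al. [2] find minimum cardinality sets of pairs for arbitrary scenario sets and arbitrary *differentiator sets*, which specify the observations that tell two scenarios apart. Christian et al. [6] extend this to gradual realization. One stated motivation for the generality of [2] is sample average approximation, as used by Solak et al. [25]. These reduction results take the scenario set as given. They leave open whether a small set represents the original problem.

The difficulty is that one set must serve every order of observation. Whichever sources a policy inspects, the scenarios that it cannot yet distinguish must resemble a sample from the correct conditional distribution. For sources with few values, a large independent sample does this, by a standard count of policies [15,27]. For continuous sources it fails, since the first observation identifies the scenario.

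Existing remedies change the model. Vayanos et al. [26] restrict policies to decision rules on a partition of the uncertainty domain. Pantuso [22] uses a tree that branches on decisions. Sparse sampling [14], extended to continuous observations under a bounded density ratio by Lim et al. [17], draws a new sample after each decision history. It therefore needs at least $\binom{\mu}{k}$ nodes when any $k$ of $\mu$ sources may be observed.

We determine the order of the number of scenarios needed, for programs with bounded costs and finitely many decision sequences. Dependence is measured by a bound $\Lambda$ on the conditional density of each source given the others. Our method, *pool sampling*, produces one scenario set for all orders of observation. Its size is $\Lambda^k\varepsilon^{-2k-2}$, up to a factor that for fixed $k$ is polylogarithmic in $\mu$, $\Lambda$ and the number $B$ of decision sequences. No continuity of costs or densities is needed. For fixed $k$, $\mu\ge2k$ and $B\ge4k$, we prove a worst-case lower bound of the same order for every method that does not use the costs. It allows arbitrary probabilities and arbitrary differentiator sets, including the tolerance-based sets of [1]. The factor $\Lambda^k$ persists when the costs are known, if the values of all first-stage decisions must be preserved and the cost data must come from the original support. To our knowledge, no comparable bounds were known for scenario models with endogenous observation.

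Several ingredients have precedents. Reusing a pool of values for each coordinate underlies the stochastic mesh [4], embedded hidden Markov models [21] and product-form estimators [16]. Rejection sampling from shared proposals is used in communication complexity [9]. Our decomposition of a policy's cost uses the ideal martingale penalty of information relaxation duality [5]. The main new estimate is Lemma 3, which shows that the pools remain nearly uninformative after any given $k$ sources have been observed.

## 2 Programs and scenario models

Write $[n]=\{1,\dots,n\}$, and let $\mathcal I=[\mu]$ index the sources. The random vector $\theta=(\theta_0,\theta_1,\dots,\theta_\mu)$ has law $P$ on a product $\Theta$ of standard Borel spaces. The component $\theta_0$ may affect costs but is never observed. For $A\subseteq\mathcal I$, let $\theta_A=(\theta_i)_{i\in A}$, with law $P_A$.

A *program* has a finite set $\mathcal X$ of *plans* $x=(x_1,\dots,x_T)$ and a measurable cost $c:\mathcal X\times\Theta\to[0,1]$. A *history* is a prefix of a plan. After history $h$, the sources in a set $A(h)\subseteq\mathcal I$ have been observed. This set is empty for the empty history and can only grow as the history is extended. In a *$(k,B)$-program*, $|\mathcal X|\le B$ and $|A(x)|\le k$ for all plans $x$. We assume $1\le k\le\mu$.

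A *policy* $\sigma$ extends each incomplete history $h$ by a decision that is a measurable function of $\theta_{A(h)}$. It thereby produces a plan $\sigma(\theta)$. Let $v$ be the least expected cost of a policy, and let $v(x_1)$ be the least expected cost when the first decision is $x_1$.

A *scenario model* consists of a finite set $\mathcal S$, probabilities $\pi_s$, vectors $\theta^s\in\Theta$, and differentiator sets $\mathcal D(r,s)=\mathcal D(s,r)\subseteq\mathcal I$, which may be empty. Its deterministic equivalent minimizes $\sum_s\pi_sc(x^s,\theta^s)$ over plans $x^s$, subject to the NACs

$$
\mathcal D(r,s)\cap A(x^s_1,\dots,x^s_t)=\emptyset\ \Rightarrow\ x^r_{t+1}=x^s_{t+1},\qquad r\ne s,\quad 0\le t<T. \tag{1}
$$

This is the model of [2], with the observation indicators written as a set. We denote its values by $\hat v$ and $\hat v(x_1)$. The differentiator sets are *natural* if $\mathcal D(r,s)=\{i\in\mathcal I:\theta^r_i\ne\theta^s_i\}$. The following fact is proved in the appendix.

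**Proposition 1** *With natural differentiator sets, the solutions of (1) are exactly the families $(\sigma(\theta^s))_{s\in\mathcal S}$, where $\sigma$ is a policy.*

*Example (Two boreholes)* Let $\theta_1$ and $\theta_2$ be independent grades, uniform on $[0,1]$. We observe one of our choice, guess whether the other exceeds $1/2$, and pay 1 for a wrong guess. Then $v=1/2$.

In an independent sample, either observation identifies the scenario, so $\hat v=0$. This failure is familiar from the exogenous case [23], where it is repaired by drawing fresh values of $\theta_2$ below each sampled value of $\theta_1$. Here that repair also fails. Observing $\theta_2$ identifies the leaf of the tree, and again $\hat v=0$.

**Definition 1** A random scenario model is *$\varepsilon$-accurate for $(P,k,B)$* if $\mathbb E|\hat v-v|\le\varepsilon$ for every $(k,B)$-program.

Thus the model may depend on $P$, $k$, $B$ and $\varepsilon$, but not on the costs.

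**Definition 2** The law $P$ is *$\Lambda$-dominated* if there are probability measures $q_i$ such that $P_{\mathcal I}\le\Lambda\,(q_i\otimes P_{\mathcal I\setminus\{i\}})$ for each $i\in\mathcal I$.

Independent sources have $\Lambda=1$. Sources with at most $b$ values each are $b$-dominated. Measurements that are conditionally independent given a hidden state, with densities at most $\Lambda$ with respect to the $q_i$, are $\Lambda$-dominated. In general, the least possible $\ln\Lambda$ is the largest maximal leakage [12] to one source from the others.

Taking marginals shows that, for every $F\subseteq\mathcal I\setminus\{i\}$, the law of $\theta_i$ given $\theta_F$ has a $q_i$-density at most $\Lambda$. We fix jointly measurable versions of these densities.

## 3 Pool sampling is accurate for every order of observation

Let $P$ be $\Lambda$-dominated and put $\lambda=2\Lambda$. Let $w_i$ be the density of $\theta_i$ given $\theta_{<i}=\theta_{[i-1]}$; the conditioning is suppressed in the notation.

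For each source $i$, draw a *pool* $C_i=(C_{i1},\dots,C_{im})$ of points from $q_i$, all independently. Given $C=(C_1,\dots,C_\mu)$, generate a scenario by the following steps for $i=1,\dots,\mu$.

1. Independently for each $j\in[m]$, draw a uniform arrival time in $[0,1]$, and accept $j$ with probability $w_i(C_{ij})/\lambda$.
2. If some index is accepted, let $J_i$ be the accepted index that arrives first and $\tau_i$ its arrival time. Set $\theta_i=C_{iJ_i}$.
3. Otherwise set $J_i=0$ and $\tau_i=1$, and draw $\theta_i$ afresh with density $w_i$.

Finally draw $\theta_0$ from its conditional law given $\theta_{\mathcal I}$.

*Pool sampling* generates $n$ scenarios in this way, independently given $C$. It assigns them equal probabilities and natural differentiator sets. If entries are examined in order of arrival, each coordinate takes at most $2\Lambda$ density evaluations on average.

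**Theorem 1** *There is an absolute constant $K$ with the following property. Let $P$ be $\Lambda$-dominated, let $0<\varepsilon<1$, and put*

$$
p=\lceil\ln(8\mu B)\rceil,\qquad \kappa=\min\{\mu,\ k\ln(2\Lambda)+p\}.
$$

*If $m\ge K\Lambda k^2p^3\kappa/\varepsilon^2$ and $n\ge Kp\,m^k/\varepsilon^2$, then for every $(k,B)$-program pool sampling satisfies*

$$
\mathbb E\hat v\le v\qquad\text{and}\qquad \mathbb E\max_{x_1}|\hat v(x_1)-v(x_1)|\le\varepsilon .
$$

In particular, $\Lambda^k\varepsilon^{-2k-2}(k\ln(8\mu B\Lambda))^{O(k)}$ scenarios give an $\varepsilon$-accurate model. Its optimal first decision has expected suboptimality at most $2\varepsilon$. The inequality $\mathbb E\hat v\le v$ holds for all $m$ and $n$, so replications give statistical lower bounds as in [19].

Throughout this section, $N=m/\lambda$, the symbol $\|\cdot\|_p$ denotes the $L^p$ norm, and $\lesssim$ hides an absolute constant. Note that $p\ge2$ and $\mu^{1/p}\le e$.

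### 3.1 The pools reveal little about a scenario

Let $\mathbb P$ be the joint law of $(\theta,C,\tau,J)$ for a single scenario. It has a second description, in which the scenario is drawn before the pools.

**Lemma 1** *The law $\mathbb P$ is also obtained as follows. Draw $\theta$ from $P$. Draw pairs $(\tau_i,J_i)$, independently of $\theta$ and of each other, from a law that depends only on $m$ and $\lambda$. If $J_i\ne0$, set $C_{iJ_i}=\theta_i$. Draw the remaining entries of pool $i$ independently with $q_i$-density*

$$
\rho_i=\frac{\lambda-\tau_iw_i}{\lambda-\tau_i}. \tag{2}
$$

*Moreover, $\|\tau_i\|_p\le p/N$.*

*Proof* Condition on the first $i-1$ steps and their pools. For $j\in[m]$, the joint density of $J_i=j$, $\tau_i=t$ and $C_i=(y_1,\dots,y_m)$ is

$$
\frac{w_i(y_j)}{\lambda}\prod_{l\ne j}\Big(1-\frac{t\,w_i(y_l)}{\lambda}\Big)
=\frac1\lambda\Big(1-\frac t\lambda\Big)^{m-1}w_i(y_j)\prod_{l\ne j}\rho_i(y_l).
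$$

For $J_i=0$ it is $(1-1/\lambda)^m\prod_l\rho_i(y_l)$, and $\theta_i$ is drawn separately with density $w_i$. Multiplying over $i$ proves the description. For $t<1$ we have $\mathbb P(\tau_i>t)=(1-t/\lambda)^m\le e^{-Nt}$, so $\mathbb E\tau_i^p\le p!/N^p$. □

Thus every sampled scenario has exactly the law $P$. Before anything is observed, knowing the pools changes expectations very little. The proof is a martingale argument, given in the appendix.

**Lemma 2** *For measurable $f:\Theta\to[-1,1]$, we have $\|\mathbb E[f\mid C]-\mathbb Ef\|_p\lesssim p^{3/2}/\sqrt N$.*

Lemmas 1 and 2 use only the bounds $w_i\le\Lambda$. We need a similar estimate after conditioning on sources that were generated late in the sequence. The idea is to compare the pools with those that would have resulted had these sources been generated first.

**Lemma 3** *For $A\subseteq\mathcal I$ with $|A|\le k$, and measurable $f:\Theta\to[-1,1]$,*

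$$
\big\|\mathbb E[f\mid\theta_A,C]-\mathbb E[f\mid\theta_A]\big\|_p\lesssim p^{3/2}\sqrt{\kappa/N}.
$$

*Proof* We may assume $N\ge p$, since the left side is at most 2.

For $i\notin A$, let $w_i'$ be the density of $\theta_i$ given $\theta_{[i-1]\cup A}$. For $i\in A$, let $w'_i=1$. Define $\rho'_i$ by (2) with $w'_i$ in place of $w_i$. Let $\mathbb Q$ be the law described in Lemma 1, with $\rho'_i$ in place of $\rho_i$. The triple $(\theta,\tau,J)$ has the same law under $\mathbb P$ and $\mathbb Q$. The two measures are equivalent, since $\rho_i,\rho'_i\in[1/2,2]$. Put

$$
g=f-\mathbb E[f\mid\theta_A],\qquad U=\mathbb E_{\mathbb P}[g\mid\theta_A,C],\qquad U'=\mathbb E_{\mathbb Q}[g\mid\theta_A,C].
$$

We must bound $\|U\|_{p,\mathbb P}$. We first prove three claims.

*Claim 1.* $\|U'\|_{p,\mathbb Q}\lesssim p^{3/2}/\sqrt N$.

Condition on $\theta_A$. Under $\mathbb Q$, the pools indexed by $A$ are then independent of the other coordinates and pools. By Lemma 1, those other coordinates and pools are distributed as in pool sampling for $P(\cdot\mid\theta_A)$, whose successive densities are $w'_i\le\Lambda$. Lemma 2 proves the claim.

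*Claim 2.* Let $\eta_i=1-\int\sqrt{w_iw'_i}\,dq_i$ and $H=\sum_i\eta_i$. Then $\|H\|_p\lesssim\kappa$.

Each $\eta_i$ is a function of $\theta$ with values in $[0,1]$, so $H\le\mu$. Put

$$
H'=\sum_{i\notin A}\eta_i,\qquad Y=\prod_{i\notin A}\frac{w_i(\theta_i)}{w'_i(\theta_i)}.
$$

For $i\notin A$, the mean of $e^{\eta_i}\sqrt{w_i(\theta_i)/w'_i(\theta_i)}$ given $\theta_{[i-1]\cup A}$ is $e^{\eta_i}(1-\eta_i)\le1$. Hence $\mathbb E[e^{H'}\sqrt Y]\le1$.

Let $L$ be the density of $\theta_A$ with respect to $\bigotimes_{i\in A}q_i$. The density of $\theta_{\mathcal I}$ equals both $\prod_iw_i$ and $L\prod_{i\notin A}w'_i$. Therefore $1/Y\le\Lambda^k/L$. Since $\mathbb E[1/L]\le1$, Hölder's inequality gives

$$
\mathbb Ee^{2H'/3}\le\big(\mathbb E[e^{H'}\sqrt Y]\big)^{2/3}\big(\mathbb E[1/Y]\big)^{1/3}\le\Lambda^{k/3}.
$$

Thus $H'$ exceeds $\frac k2\ln\Lambda+y$ with probability at most $e^{-2y/3}$. It follows that $\|H\|_p\le k+\frac k2\ln\Lambda+\frac32p$, which proves the claim.

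*Claim 3.* Let $R=d\mathbb Q/d\mathbb P$. Let $\delta$ be the larger of the $L^p$ norms of $\min\{1,|\ln R|\}$ under $\mathbb P$ and $\mathbb Q$. Then $\delta\lesssim p^{3/2}\sqrt{\kappa/N}$.

Given $(\theta,\tau,J)$, the terms of

$$
\ln R=\sum_i\sum_{j\ne J_i}\ln\frac{\rho'_i(C_{ij})}{\rho_i(C_{ij})}
$$

are independent under either measure. We have $|\rho_i-\rho_i'|\le2\tau_i|w_i-w'_i|/\lambda\le\tau_i$ and $|\ln(\rho'_i/\rho_i)|\le2|\rho_i-\rho'_i|$. Also $(w_i-w'_i)^2\le4\Lambda(\sqrt{w_i}-\sqrt{w'_i})^2$, so

$$
\int(\rho_i-\rho'_i)^2\,dq_i\le16\,\tau_i^2\eta_i/\lambda .
$$

Each term from pool $i$ therefore has second moment $\lesssim\tau_i^2\eta_i/\lambda$. Up to sign, its mean is a Kullback–Leibler divergence. This is at most the corresponding $\chi^2$ divergence, and so is also $\lesssim\tau_i^2\eta_i/\lambda$.

Put $\Xi^2=N\sum_i\tau_i^2\eta_i$ and $\tau^*=\max_i\tau_i$. Conditionally, the variance of $\ln R$ and the absolute value of its mean are $\lesssim\Xi^2$, and its terms are bounded by $2\tau^*$. By Bernstein's inequality [3], $\ln R$ minus its mean has conditional $L^p$ norm $\lesssim\sqrt p\,\Xi+p\tau^*$. As $\min\{1,\Xi^2\}\le\Xi$, we get

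$$
\delta\lesssim\sqrt p\,\|\Xi\|_p+p\|\tau^*\|_p .
$$

Lemma 1 gives $\|\tau^*\|_p\le ep/N$. Since $\tau$ is independent of $\theta$, Minkowski's inequality conditional on $\theta$ gives

$$
\|\Xi^2\|_{p/2}\le\frac{p^2}{N}\|H\|_{p/2}\lesssim\frac{p^2\kappa}{N}.
$$

The claim follows because $N\ge p$.

To finish, let $\psi=\operatorname{sgn}(U)|U|^{p-1}$. Then $\mathbb E_{\mathbb P}[g\psi]=\|U\|^p_{p,\mathbb P}$ and $\mathbb E_{\mathbb Q}[g\psi]=\mathbb E_{\mathbb Q}[U'\psi]$. We have

$$
d\mathbb P=d\mathbb Q+(1-R)_+\,d\mathbb P-(1-1/R)_+\,d\mathbb Q,
$$

and both positive parts are at most $\min\{1,|\ln R|\}$. Since $|g|\le2$, Hölder's inequality yields

$$
\|U\|_{p,\mathbb P}^p\le\big(\|U'\|_{p,\mathbb Q}+2\delta\big)\|U\|_{p,\mathbb Q}^{p-1}+2\delta\|U\|_{p,\mathbb P}^{p-1}. \tag{3}
$$

By Markov's inequality, $\mathbb Q(R>2)\le(2\delta)^p$. Hence $\|U\|^p_{p,\mathbb Q}\le2\|U\|^p_{p,\mathbb P}+(4\delta)^p$. So either $\|U\|_{p,\mathbb P}\le4\delta$, or $\|U\|_{p,\mathbb Q}^{p-1}\le3\|U\|_{p,\mathbb P}^{p-1}$. In the latter case (3) gives $\|U\|_{p,\mathbb P}\le3\|U'\|_{p,\mathbb Q}+8\delta$. Claims 1 and 3 complete the proof. □

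### 3.2 From expectations to policies

*Proof of Theorem 1* By Proposition 1, an optimal policy gives a feasible solution of the sampled model. By Lemma 1, the expected cost of this solution is $v$. Hence $\mathbb E\hat v\le v$.

Let $P_C$ be the law of one scenario given $C$. Let $v_C(x_1)$ be the optimal value under $P_C$ with first decision $x_1$. We compare $v_C$ first with $v$ and then with $\hat v$.

For a plan $x$, put $V(x)=\mathbb E[c(x,\theta)\mid\theta_{A(x)}]$. For a history $h$ and its one-step extensions $h'$, put

$$
W(h')=\mathbb E[V(h')\mid\theta_{A(h)}],\qquad V(h)=\min_{h'}W(h').
$$

Fix versions with values in $[0,1]$, taking $W(h')=V(h')$ when $A(h')=A(h)$. By dynamic programming, $W(x_1)=v(x_1)$. If $x$ has prefixes $h_1,\dots,h_T$, telescoping gives

$$
c(x,\theta)=v(x_1)+\sum_{t=2}^T\big(W(h_t)-V(h_{t-1})\big)+\sum_{t=1}^T\big(V(h_t)-W(h_t)\big)+\big(c(x,\theta)-V(x)\big). \tag{4}
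$$

The first sum is nonnegative. It vanishes for a policy that, after $x_1$, always chooses an extension minimizing $W$.

Each remaining difference has the form $f-\mathbb E[f\mid\theta_A]$. For each plan, at most $k+1$ of them are not identically zero, because the observed set grows at most $k$ times. Let $Z$ be the maximum of

$$
\big|\mathbb E[f\mid\theta_A,C]-\mathbb E[f\mid\theta_A]\big|
$$

over all these pairs $(f,A)$. There are at most $(k+1)B\le e^p$ pairs, so Lemma 3 gives $\mathbb EZ\lesssim p^{3/2}\sqrt{\kappa/N}$.

Fix $C$ and any policy $\sigma$, and substitute $x=\sigma(\theta)$ in (4). The event that $\sigma$ reaches $h_t$ is determined by $\theta_{A(h_{t-1})}$, and the event $\sigma(\theta)=x$ is determined by $\theta_{A(x)}$. So whether a given difference $f-\mathbb E[f\mid\theta_A]$ occurs is determined by its own $\theta_A$. When integrating against $P_C$, we may therefore replace $f$ by $\mathbb E[f\mid\theta_A,C]$. The total contribution of these differences is at most $(k+1)\mathbb E[Z\mid C]$ in absolute value. This holds for all policies at once, so for large $K$,

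$$
\mathbb E\max_{x_1}|v_C(x_1)-v(x_1)|\le(k+1)\,\mathbb EZ\le\varepsilon/2. \tag{5}
$$

Next let $\Gamma$ be the set of vectors in which every source takes a value from its pool. A scenario lies outside $\Gamma$ with probability at most $\mu e^{-N}$.

Given $C$, a policy defines a map $[m]^k\to\mathcal X$. On input $(j_1,\dots,j_k)$, run the policy and give the $a$th source it observes the $j_a$th value in that source's pool. Sources observed together are ordered by index.

Two policies with the same map agree on $\Gamma$. Indeed, given $\theta\in\Gamma$, choose an input that reproduces the first policy's run on $\theta$. On this input the second policy produces the same plan. It therefore observes the same sources in the same order, and receives values that agree with $\theta$.

Hence there are at most $B^{m^k}$ distinct functions $c(\sigma(\theta),\theta)\mathbf 1_\Gamma(\theta)$. Given $C$, the scenarios are independent with law $P_C$. Proposition 1 and Hoeffding's maximal inequality [3] give

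$$
\mathbb E\max_{x_1}|\hat v(x_1)-v_C(x_1)|\le\sqrt{\frac{m^k\ln B+\ln2}{2n}}+2\mu e^{-N}.
$$

For large $K$ this is at most $\varepsilon/2$. Adding (5) proves the theorem. □

## 4 Dependence forces large scenario sets

We now allow arbitrary probabilities and differentiator sets. The hard distribution draws edges of an expander graph, and each source reveals one end of an edge. In an accurate model, the edge must remain nearly uniform at whichever end is revealed. Expansion then forces the model to spread over the whole graph.

**Theorem 2** *Let $\Lambda\ge1$ be a power of two, let $0<\varepsilon\le1/(1600k)$, and put $\Delta=\lfloor(400k\varepsilon)^{-2}\rfloor$. There is a finitely supported $\Lambda$-dominated law $P$ with $2k$ sources such that every $\varepsilon$-accurate model for $(P,k,4k)$ satisfies*

$$
\mathbb E|\mathcal S|\ge\Lambda^k(\Delta/4)^{k+1}.
$$

To construct $P$, note that $\Delta\ge16$, and put $M=\Lambda\Delta$. Marcus et al. [20] show that repeated 2-lifts of $K_{\Delta,\Delta}$ can be chosen to be Ramanujan. So there is a simple $\Delta$-regular bipartite graph with $M$ vertices on each side and second largest eigenvalue at most $2\sqrt{\Delta-1}\le\Delta/2$. By the spectral bound on edge expansion [11], every set $X$ of at most $M$ vertices has edge boundary

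$$
|\partial X|\ge\Delta|X|/4. \tag{6}
$$

Let $E$ be the edge set. By König's theorem [18], we may colour $E$ with $\Delta$ colours so that each colour occurs once at each vertex.

Let $\theta_0=(e_1,\dots,e_k)$ be uniform on $\Theta_0=E^k$. Write $u_{2j-1}$ and $u_{2j}$ for the left and right ends of $e_j$, and $\chi_j$ for its colour. Source $i$ reveals $\theta_i=u_i$. Given the other sources, it is uniform on $\Delta$ of the $M$ vertices on its side. Thus $P$ is $\Lambda$-dominated.

Put $F_0=\emptyset$ and $F_j=\{1,3,\dots,2j-1\}$. For $i\in\{2j-1,2j\}$, put $A_i=F_{j-1}\cup\{i\}$.

Consider any scenario model. Write $\hat{\mathbb E}$ for expectation under $\pi$, and read $u_i$ and $\chi_j$ from $\theta^s_0$. The *$A$-cells* are the components of the graph on $\mathcal S$ that joins $r$ and $s$ when $\mathcal D(r,s)\cap A=\emptyset$. They are refined as $A$ grows, and $\mathcal S$ is the only $\emptyset$-cell.

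For $i\in\{2j-1,2j\}$, define two errors.

- Let $\hat u_i$ be a most likely value of $u_i$ in the current $A_i$-cell, and let $\alpha_i$ be the probability that $u_i\ne\hat u_i$.
- Let $\zeta_i$ be the mean $\ell_1$ distance between the law of $\chi_j$ in the current $A_i$-cell and the uniform law.

Put $\gamma=\sum_{i=1}^{2k}(2\alpha_i+\zeta_i)$.

**Lemma 4** *Every scenario model satisfies $|\mathcal S|\ge2(1-9\gamma)\Lambda^k(\Delta/4)^{k+1}$.*

*Proof* Fix $j$ and an $F_{j-1}$-cell $\Omega$ of positive probability, and work conditionally on $\Omega$. Let $\nu$ be the law of $e_j$. Define a function $a$ on the vertices as the law of $\hat u_{2j-1}$ on the left side and the law of $\hat u_{2j}$ on the right side.

Let $i\in\{2j-1,2j\}$. The law of $(\hat u_i,\chi_j)$ is within $\ell_1$ distance $\zeta_i(\Omega)$ of the law giving $(u,\chi)$ mass $a(u)/\Delta$. Replacing $\hat u_i$ by $u_i$ changes the law by at most $2\alpha_i(\Omega)$. An end and a colour determine an edge, so

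$$
\sum_{e\in E}\Big|\nu(e)-\frac{a(u_i(e))}{\Delta}\Big|\le2\alpha_i(\Omega)+\zeta_i(\Omega).
$$

Let $\gamma(\Omega)$ be the sum of the right sides for the two values of $i$. The values of $a$ sum to 2, so for $y\ge2/M$ the set $\{a>y\}$ has at most $M$ vertices. The triangle inequality and (6) give

$$
\gamma(\Omega)\ge\frac1\Delta\sum_{\{u,u'\}\in E}|a(u)-a(u')|\ge\frac1\Delta\int_{2/M}^\infty|\partial\{a>y\}|\,dy\ge\frac14\sum_u\Big(a(u)-\frac2M\Big)_+ .
$$

If $a(u)>4/M$, then $a(u)\le2(a(u)-2/M)$. Such vertices therefore have total $a$-mass at most $8\gamma(\Omega)$.

An $F_j$-cell in $\Omega$ on which $\hat u_{2j-1}=u$ has conditional probability at most $a(u)$. Hence the $F_j$-cells of conditional probability above $4/M$ have total conditional probability at most $8\gamma(\Omega)$. Average over $\Omega$ and sum over $j$. Outside a set of probability $8\gamma$, every scenario lies in an $F_k$-cell of probability at most $(4/M)^k$.

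Finally, let $\omega$ be the law of $\chi_k$ in an $F_k$-cell. The colours with $\omega(\chi)>2/\Delta$ have mass at most

$$
2\sum_\chi\big(\omega(\chi)-1/\Delta\big)_+=\sum_\chi|\omega(\chi)-1/\Delta|.
$$

Over all cells, the scenarios with such colours have probability at most $\zeta_{2k-1}\le\gamma$. So scenarios of total probability at least $1-9\gamma$ each have $\pi_s\le(4/M)^k(2/\Delta)$. The bound follows. □

*Proof of Theorem 2* A *test* consists of a source $i$ and a function $g:\Theta_0\to[-1,1]$. In the test we observe $A_i$, choose $z\in\{-1,1\}$, and pay $(1-zg(\theta_0))/2$. By (1), its values under $P$ and in the model are respectively

$$
\tfrac12-\tfrac12\mathbb E\big|\mathbb E[g\mid\theta_{A_i}]\big|
\qquad\text{and}\qquad
\tfrac12-\tfrac12\hat{\mathbb E}\big|\hat{\mathbb E}[g\mid A_i\text{-cell}]\big| .
$$

Call the absolute difference its *error*. We use two kinds of random test.

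*Vertex tests.* Let $g=f(u_i)$, where $f$ is a random sign function that separates any two distinct vertices with probability at least $1/4$. The true value is 0. A cell in which $u_i$ has law $\nu$ contributes $\frac12(1-|\nu f|)\ge\frac14(1-(\nu f)^2)$, where $\nu f=\sum_u\nu(u)f(u)$. Now

$$
1-\mathbb E_f(\nu f)^2\ge\tfrac12\big(1-\|\nu\|_2^2\big)\ge\tfrac12\big(1-\max_u\nu(u)\big).
$$

So the mean error is at least $\alpha_i/8$.

*Colour tests.* Let $f$ assign independent uniform signs to the colours, and let $\bar f$ be their average. Take $g=(f(\chi_j)-\bar f)/2$, with $j=\lceil i/2\rceil$. The true value is $1/2$, since $\chi_j$ is uniform given $\theta_{A_i}$. A cell with colour law $\omega$ contributes

$$
\tfrac14\Big|\sum_\chi f(\chi)\big(\omega(\chi)-1/\Delta\big)\Big|
$$

to the error. Khintchine's inequality gives $\mathbb E_f|\langle f,y\rangle|\ge\|y\|_2/\sqrt3\ge\|y\|_1/\sqrt{3\Delta}$ for $y\in\mathbb R^\Delta$. So the mean error is at least $\zeta_i/(7\sqrt\Delta)$.

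All tests can be written as $(k,4k)$-programs that differ only in their costs. The first decision selects one of the $2k$ sets $A_i$, the second selects $z$, and selecting any set other than that of the test costs 1.

In an $\varepsilon$-accurate model, each test has expected error at most $\varepsilon$. Averaging over $f$ gives

$$
9\,\mathbb E\gamma\le18k\big(16+7\sqrt\Delta\big)\varepsilon\le198k\sqrt\Delta\,\varepsilon\le\tfrac12 . \tag{7}
$$

Lemma 4 completes the proof. □

The same argument limits scenario reduction methods that know the program.

**Theorem 3** *Let $\Lambda\ge1$ be a power of two, and let $P$ be the law above with $\Delta=16$. There is one two-stage program with $O(k\ln(2\Lambda))$ first-stage choices, at most $k$ observed sources and a binary second decision, for which the following holds. Every scenario model with $\theta^s_0\in E^k$ for all $s$, and with*

$$
\max_{x_1}|\hat v(x_1)-v(x_1)|\le\frac1{1600k},
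$$

*has at least $4(4\Lambda)^k$ scenarios.*

*Proof* By Hoeffding's inequality and a union bound, there is a list of $O(\ln M)$ sign functions such that any two distinct vertices are separated by at least a quarter of them. Let the first decision select a source $i$, together with either a vertex test from this list or one of the $2^{16}$ colour tests. Every test has error at most $\varepsilon=1/(1600k)$. Hence (7) holds without the expectation, and Lemma 4 applies. □

For $k=1$, the support of $P$ has $256\Lambda$ points. No such model can therefore reduce the number of scenarios by more than a factor of 16.

## 5 The minimum size of an accurate model

Following [2], a *generator* is a set of scenario pairs that joins each pair $\{r,s\}$ by a path whose differentiator sets are all contained in $\mathcal D(r,s)$. It suffices to impose (1) on a generator. Indeed, if the premise of (1) holds, induction on the stage shows that all scenarios on such a path take the same first $t+1$ decisions.

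We can now minimize over both the scenario model and the generator.

**Corollary 1** *Fix $k$, $\mu\ge2k$ and $B\ge4k$. Let $\Lambda\ge1$ and $0<\varepsilon\le1/(1600k)$. In the worst case over $\Lambda$-dominated laws, the least expected number of scenarios in an $\varepsilon$-accurate model is*

$$
\Theta\big(\Lambda^k\varepsilon^{-2k-2}\big).
$$

*The least expected cardinality of a generator for such a model has the same order. The constants depend only on $k$, $\mu$ and $B$.*

*Proof* The upper bound follows from Theorem 1, since $\kappa\le\mu$. For the lower bound, round $\Lambda$ down to a power of two, apply Theorem 2, and add constant sources.

A generator is connected, so it has at least $|\mathcal S|-1$ pairs. Conversely, for each $D\subseteq\mathcal I$ take a spanning forest of the pairs with differentiator set $D$. The union of these forests is a generator with at most $2^\mu(|\mathcal S|-1)$ pairs. □

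The upper bound extends to laws close to dominated ones, because changing $P$ changes every value by at most the total variation distance. One consequence covers Gaussian fields with independent measurement noise.

**Corollary 2** *Let the sources be jointly Gaussian scalars with variances at most 1. Suppose each has conditional variance at least $\sigma_0^2>0$ given the others. For $0<\varepsilon<1$, there is an $\varepsilon$-accurate model for $(P,k,B)$ with*

$$
\sigma_0^{-k}\varepsilon^{-2k-2}\Big(k\ln\frac{8\mu B}{\sigma_0\varepsilon}\Big)^{O(k)}
$$

*scenarios.*

*Proof* Put $b=\sqrt{2\ln(4\mu/\varepsilon)}$. Replace a source by its mean whenever it deviates from that mean by more than $b$. This changes $\theta$ with probability at most $\varepsilon/2$.

Each new conditional law is bounded by a unit atom at the mean plus $(\sigma_0\sqrt{2\pi})^{-1}$ times Lebesgue measure on a fixed interval of length $2b$. So the new law is $(1+b/\sigma_0)$-dominated. Apply Theorem 1 with accuracy $\varepsilon/2$. □

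Finally, some assumption on dependence is necessary even for existence.

**Theorem 4**

1. *If $P_{\mathcal I}$ is absolutely continuous with respect to a product of probability measures, then an $\varepsilon$-accurate model exists for all $k$, $B$ and $\varepsilon>0$.*
2. *There is a law $P$ with two sources for which no almost surely finite model is $\frac1{1600}$-accurate for $(P,1,4)$.*

*Proof* For the first part, clip the density of $P_{\mathcal I}$ to $[1/b,b]$ and normalize it, keeping the conditional law of $\theta_0$. The result is $b^2$-dominated and converges to $P$ in total variation as $b\to\infty$. Apply Theorem 1 for large $b$.

For the second part, let $P_r$ be the law of Sect. 4 with $k=1$, $\Delta=16$ and $\Lambda=2^r$. Draw independent vectors $\theta^{(r)}$ from $P_r$, and put $\theta_i=(\theta_i^{(r)})_{r\ge1}$ for $i=0,1,2$.

A model for this law gives, by projection, a model for each $P_r$ with the same scenario set and differentiator sets. By independence, the tests for $P_r$ keep their true values. If the model were $\frac1{1600}$-accurate, Lemma 4 and (7) would give

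$$
\mathbb E\min\Big\{1,\frac{|\mathcal S|}{32\cdot2^r}\Big\}\ge\frac12\qquad\text{for every }r.
$$

The left side tends to zero by dominated convergence, a contradiction. □

## 6 Conclusions

For bounded costs, finitely many plans and dominated distributions, pool sampling supplies one scenario set that is accurate for every order of observation. With the other parameters fixed as in Corollary 1, its size has the best possible worst-case dependence on $\Lambda$ and $\varepsilon$ among cost-independent methods. The factor $\Lambda^k$ is an obstacle specific to endogenous observation. In the worst case, neither reweighting nor a different choice of differentiator sets removes it.

The method requires access to conditional densities, and our model does not cover feasible sets that depend on the uncertainty. We have not determined the optimal dependence on $\mu$ and $B$, and the bounds also differ by a factor $k^{O(k)}$.

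## Appendix

We prove Proposition 1 and Lemma 2.

*Proof of Proposition 1* Let $x^s=\sigma(\theta^s)$ for all $s$, and suppose that $\theta^r$ and $\theta^s$ agree on $A(x_1^s,\dots,x^s_t)$. The observed sets are nested. By induction, the policy therefore applies the same rule to the same values at each of its first $t+1$ decisions. So (1) holds.

Conversely, take a solution of (1) and a history $h$ of length $t<T$. Whenever $x^s$ begins with $h$, let the rule at $h$ map $\theta^s_{A(h)}$ to $x^s_{t+1}$. This is well defined by (1). Map all other values to one fixed feasible decision. The resulting policy reproduces the solution. □

*Proof of Lemma 2* Given $\theta_{\mathcal I}$, the component $\theta_0$ is independent of $C$. We may therefore assume that $f$ depends only on $\theta_{\mathcal I}$. Put

$$
d_i=\mathbb E[f\mid\theta_{[i]}]-\mathbb E[f\mid\theta_{<i}],\qquad y_i=\mathbb E[d_i^2\mid\theta_{<i}],\qquad G_i=\mathbb E[d_i\mid C].
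$$

Later pools are independent of the first $i$ steps and their pools, so $G_i$ depends only on $C_1,\dots,C_i$. Given $(\theta_{<i},C_{<i})$, the density of $\theta_i$ is $w_i$, so $\mathbb E[G_i\mid C_{<i}]=0$. Thus the $G_i$ are martingale differences with sum $\mathbb E[f\mid C]-\mathbb Ef$. The martingale Rosenthal inequality, with the constant bounded as in [10], gives

$$
\Big\|\sum_iG_i\Big\|_p\lesssim p\,\Big\|\sum_i\mathbb E[G_i^2\mid C_{<i}]\Big\|_{p/2}^{1/2}+p\,\big\|\max_i|G_i|\big\|_p . \tag{8}
$$

Condition on $(\theta_{<i},C_{<i})$. The number $a$ of accepted entries in pool $i$ is binomial with parameters $m$ and $1/\lambda$. Given their indices, the accepted entries are independent with density $w_i$, and the chosen entry is uniform among them.

Let $\bar d_i$ be the average of $d_i(\theta_{<i},\cdot)$ over the accepted entries, with $\bar d_i=0$ if $a=0$. A fresh draw gives $d_i$ mean zero, so $G_i=\mathbb E[\bar d_i\mid C_1,\dots,C_i]$. Since

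$$
\mathbb E[a^{-1};a\ge1]\le2\,\mathbb E[(a+1)^{-1}]\le2/N,
$$

Jensen's inequality gives

$$
\mathbb E[G_i^2\mid C_{<i}]\le\frac2N\mathbb E[y_i\mid C_{<i}]=\frac2N\mathbb E[y_i\mid C].
$$

For every $i$ we have $\mathbb E[\sum_{l\ge i}y_l\mid\theta_{<i}]=\operatorname{Var}(f\mid\theta_{<i})\le1$. Summing over the last index repeatedly gives

$$
\mathbb E\Big(\sum_iy_i\Big)^p\le p!\sum_{i_1\le\dots\le i_p}\mathbb E[y_{i_1}\cdots y_{i_p}]\le p! .
$$

So the first term on the right of (8) is at most $p\sqrt{2p/N}$.

For the second term, $|d_i|\le2$, and $\mathbb P(a<N/2)\le e^{-N/8}$ by Chernoff's bound. Hoeffding's inequality, applied conditionally on $a$ when $a\ge N/2$, gives

$$
\|G_i\|_p\le\|\bar d_i\|_p\lesssim\sqrt{p/N}+e^{-N/(8p)}\lesssim\sqrt{p/N}.
$$

Taking the maximum over $i$ costs a factor at most $\mu^{1/p}\le e$. Substituting in (8) proves the lemma. □

## References

1. Boland, N., Dumitrescu, I., Froyland, G.: A multistage stochastic programming approach to open pit mine production scheduling with uncertain geology. Optimization Online (2008)
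2. Boland, N., Dumitrescu, I., Froyland, G., Kalinowski, T.: Minimum cardinality non-anticipativity constraint sets for multistage stochastic programming. Math. Program. **157**, 69–93 (2016)
3. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
4. Broadie, M., Glasserman, P.: A stochastic mesh method for pricing high-dimensional American options. J. Comput. Finance **7**(4), 35–72 (2004)
5. Brown, D.B., Smith, J.E., Sun, P.: Information relaxations and duality in stochastic dynamic programs. Oper. Res. **58**, 785–801 (2010)
6. Christian, B., Vinel, A., Zheng, Z., Cremaschi, S.: A graph theoretic approach to non-anticipativity constraint generation in multistage stochastic programs with incomplete scenario sets. arXiv:1908.01792 (2019)
7. Goel, V., Grossmann, I.E.: A class of stochastic programs with decision dependent uncertainty. Math. Program. **108**, 355–394 (2006)
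8. Gupta, V., Grossmann, I.E.: Solution strategies for multistage stochastic programming with endogenous uncertainties. Comput. Chem. Eng. **35**, 2235–2247 (2011)
9. Harsha, P., Jain, R., McAllester, D., Radhakrishnan, J.: The communication complexity of correlation. IEEE Trans. Inf. Theory **56**, 438–449 (2010)
10. Hitczenko, P.: Best constants in martingale version of Rosenthal's inequality. Ann. Probab. **18**, 1656–1668 (1990)
11. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bull. Am. Math. Soc. **43**, 439–561 (2006)
12. Issa, I., Wagner, A.B., Kamath, S.: An operational approach to information leakage. IEEE Trans. Inf. Theory **66**, 1625–1657 (2020)
13. Jonsbråten, T.W., Wets, R.J.-B., Woodruff, D.L.: A class of stochastic programs with decision dependent random elements. Ann. Oper. Res. **82**, 83–106 (1998)
14. Kearns, M., Mansour, Y., Ng, A.Y.: A sparse sampling algorithm for near-optimal planning in large Markov decision processes. Mach. Learn. **49**, 193–208 (2002)
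15. Kleywegt, A.J., Shapiro, A., Homem-de-Mello, T.: The sample average approximation method for stochastic discrete optimization. SIAM J. Optim. **12**, 479–502 (2002)
16. Kuntz, J., Crucinio, F.R., Johansen, A.M.: Product-form estimators: exploiting independence to scale up Monte Carlo. Stat. Comput. **32**, 12 (2022)
17. Lim, M.H., Tomlin, C.J., Sunberg, Z.N.: Sparse tree search optimality guarantees in POMDPs with continuous observation spaces. In: Proceedings of IJCAI (2020). arXiv:1910.04332
18. Lovász, L., Plummer, M.D.: Matching Theory. North-Holland (1986)
19. Mak, W.-K., Morton, D.P., Wood, R.K.: Monte Carlo bounding techniques for determining solution quality in stochastic programs. Oper. Res. Lett. **24**, 47–56 (1999)
20. Marcus, A.W., Spielman, D.A., Srivastava, N.: Interlacing families I: bipartite Ramanujan graphs of all degrees. Ann. Math. **182**, 307–325 (2015)
21. Neal, R.M.: Markov chain sampling for non-linear state space models using embedded hidden Markov models. Technical report, University of Toronto (2003)
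22. Pantuso, G.: A node formulation for multistage stochastic programs with endogenous uncertainty. arXiv:2102.07131 (2021)
23. Shapiro, A.: Inference of statistical bounds for multistage stochastic programming problems. Math. Methods Oper. Res. **58**, 57–68 (2003)
24. Shapiro, A.: On complexity of multistage stochastic programs. Oper. Res. Lett. **34**, 1–8 (2006)
25. Solak, S., Clarke, J.-P.B., Johnson, E.L., Barnes, E.R.: Optimization of R&D project portfolios under endogenous uncertainty. Eur. J. Oper. Res. **207**, 420–433 (2010)
26. Vayanos, P., Kuhn, D., Rustem, B.: Decision rules for information discovery in multi-stage stochastic programming. In: Proceedings of CDC–ECC, pp. 7368–7373 (2011)
27. Ye, N., Somani, A., Hsu, D., Lee, W.S.: DESPOT: online POMDP planning with regularization. J. Artif. Intell. Res. **58**, 231–266 (2017)
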